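\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\Ex}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of posterior contraction for the error covariance matrix in
multi-response regression with scale-mixed inverse Wishart priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scale mixtures of inverse Wishart distributions provide weakly informative priors
for covariance matrices. Sarkar, Khare and Ghosh showed that, in a regression with
$n$ observations and a growing number $q_n=o(n)$ of responses, two families of such
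priors give posterior contraction at rate $\sqrt{q_n/n}$ in the spectral norm. We
give one short proof for both families, under the same assumptions and with an
exponential bound on the expected posterior tail. The original argument estimates
the marginal posterior of the latent scale matrix. We bound that matrix
conditionally on the covariance matrix instead, which takes a single substitution
in a one-dimensional integral. The bound involves the norm of the covariance matrix
itself, but with a small coefficient, so this term can be absorbed.
\end{abstract}

\section{Introduction}\label{sec:intro}

The inverse Wishart (IW) prior for a covariance matrix $\Sigma$ is conjugate, but it
is hard to make non-informative. A common remedy is to place a second prior on its
scale matrix $D$. Independent priors on the entries of a diagonal $D$ give the
diagonal scale-mixed inverse Wishart (DSIW) family, which contains the prior of
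Huang and Wand \cite{HW}. A Wishart prior on $D$ gives the matrix-$F$ prior studied
by Mulder and Pericchi \cite{MP}.

For a non-random scale, the posterior in growing dimension is well understood; see
Gao and Zhou \cite{GZ}, and Lee and Lee \cite{LL} for minimax rates. Random scales
were treated by Sarkar, Khare and Ghosh \cite{SKG}, in a multi-response regression
with sub-Gaussian errors. Their main result is that the posterior of $\Sigma$
contracts at rate $\sqrt{q_n/n}$ under every DSIW prior whose mixing densities
decrease beyond a common point (their Theorem 4.1), and under the matrix-$F$ prior
(their Theorem 4.2). These rates are an input to the Bernstein--von Mises theorems
of \cite{SKGW}.

The difficulty is to show that $D$ is not too large under the posterior. In
\cite{SKG}, $\Sigma$ is integrated out, which leaves a density in which a
determinant couples all entries of $D$ with the data. Its tails are ratios of
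multiple integrals, and these are reduced to beta probabilities through Schur
complements. The matrix-$F$ prior requires a second calculation of this type. The
rest of that proof passes through the conditional posterior mean, the least squares
estimator and four auxiliary lemmas on random matrices.

We avoid these estimates by conditioning on $\Sigma$. The law of $D$ then no longer
depends on the data, and in the DSIW case its entries are independent. It follows in
a few lines that $u^TDu$ is at most of order $q_n(1+\norm{\Sigma})$ for a fixed unit
vector $u$. This bound may look circular, because $\norm{\Sigma}$ has not yet been
controlled. However, it leads to
\[
 \norm{\Sigma-\Sigma_0}\le C\sqrt{q_n/n}\,\bigl(1+\norm{\Sigma-\Sigma_0}\bigr),
\]
where $\Sigma_0$ is the true covariance, and the last term can be moved to the left.

The conditional bound and this use of it are our contribution. The conditional
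distributions themselves are those of the Gibbs samplers in \cite{HW,MP,SKG}. The
use of conjugacy together with concentration of a sum-of-squares matrix follows
\cite{GZ,LL,SKG}, and the passage from one direction to the spectral norm is the
usual net argument \cite{V,RV}. Apart from basic distribution theory, we quote only
the three standard inequalities stated in Section~\ref{sec:prelim}. No lemma of
\cite{SKG} is assumed.

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:prior} describes the
priors and their posteriors. The theorem is stated in Section~\ref{sec:main} and
proved in Section~\ref{sec:proof}. Section~\ref{sec:disc} comments on the scope of
the argument.

\medskip
\noindent\textit{Notation.}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for
the Frobenius norm, and $|A|$ for the determinant of a matrix $A$. The symbols
$\preceq$ and $\succ$ refer to the Loewner order, and $x_+=\max(x,0)$. The letter
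$C$ denotes a positive constant that may change between occurrences. It depends only
on the fixed hyperparameters and on the constants in the assumptions.

\section{Preliminaries and model formulation}\label{sec:prelim}

The \emph{working model} is
\begin{equation}\label{eq:model}
 Y=XB+E,
\end{equation}
where $Y$ is $n\times q$, the design $X$ is a non-random $n\times p$ matrix, and the
rows of $E$ are independent $N_q(0,\Sigma)$ vectors. Equivalently,
$Y\sim\mathcal{MN}(XB,I_n,\Sigma)$, where $\mathcal{MN}(M,U,V)$ is the Gaussian law
with mean $M$ under which entries $(i,j)$ and $(k,l)$ have covariance $U_{ik}V_{jl}$.

Under the \emph{true distribution} $\Pz$, with expectation $\Ex_0$,
\begin{equation}\label{eq:truth}
 Y=XB_0+E_0,
\end{equation}
where the rows $\epsilon_1^T,\dots,\epsilon_n^T$ of $E_0$ are i.i.d.\ and
sub-Gaussian, with mean zero and covariance $\Sigma_0$. The dimensions $p=p_n$ and
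$q=q_n$, the matrices $X,B_0,\Sigma_0$ and the error law may all vary with $n$. The
sub-Gaussian norm of a random variable is
$\norm{\xi}_{\psi_2}=\sup_{j\ge1}j^{-1/2}(\Ex|\xi|^j)^{1/j}$, and that of a random
vector is $\sup_{\norm u=1}\norm{u^T\xi}_{\psi_2}$.

Let $z\in\mathbb R^n$ have independent centered coordinates with sub-Gaussian norms
at most $K$. There is an absolute constant $C_0$ such that, for every fixed
$n\times n$ matrix $A$, vector $v$ and $t>0$,
\begin{align}
 \mathbb P\bigl(|z^TAz-\Ex z^TAz|>C_0K^2(\norm A_F\sqrt t+\norm A\,t)\bigr)
   &\le2e^{-t},\label{eq:HW}\\
 \mathbb P\bigl(|v^Tz|>C_0K\norm v\sqrt t\bigr)&\le3e^{-t}.\label{eq:Hoeff}
\end{align}
These are the Hanson--Wright inequality \cite[Theorem 1.1]{RV} and Hoeffding's
inequality \cite[Proposition 5.10]{V}. Also, by \cite[Lemmas 5.2 and 5.4]{V}, there
is a set $\mathcal N$ of at most $9^q$ unit vectors in $\mathbb R^q$ such that
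\begin{equation}\label{eq:net}
 \norm A\le2\max_{u\in\mathcal N}|u^TAu|
 \qquad\text{for every symmetric $q\times q$ matrix $A$.}
\end{equation}

\section{Prior and posterior distributions}\label{sec:prior}

For real $m>q-1$ and $V\succ0$, the laws $W(m,V)$ and $IW(m,V)$ have respective
densities
\[
 |V|^{-m/2}|A|^{(m-q-1)/2}e^{-\tr(V^{-1}A)/2}
 \quad\text{and}\quad
 |V|^{m/2}|A|^{-(m+q+1)/2}e^{-\tr(VA^{-1})/2}
\]
on $\{A\succ0\}$, up to a factor depending only on $m$ and $q$. Fix $\nu>0$ and put
$a=\nu+q-1$. Both priors have the form
\begin{equation}\label{eq:prior}
 B\mid\Sigma,D\sim\mathcal{MN}(0,\lambda^{-1}I_p,\Sigma),\qquad
 \Sigma\mid D\sim IW(a,D),\qquad D\sim\pi,
\end{equation}
where $\lambda>0$ and $\pi$ may depend on $n$.

\subsection{The DSIW prior}
Here $D=c_\nu\diag(\delta_1,\dots,\delta_q)$ for a fixed $c_\nu>0$, and the
$\delta_i$ are independent with densities $\pi_i$ on $(0,\infty)$.

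\subsection{The matrix-$F$ prior}
Here $D\sim W(\nu_q^*,\Psi)$ for an arbitrary $\Psi\succ0$, so that
$\pi(D)\propto|D|^{(\nu_q^*-q-1)/2}e^{-\tr(\Psi^{-1}D)/2}$. We allow every
$\nu_q^*>0$. For $\nu_q^*\le q-1$, this formula is read as an improper prior.

\subsection{Posterior distributions}
Write $\Pi_n(\cdot\mid Y)$ for the posterior, and set
\[
 R=(I_n+\lambda^{-1}XX^T)^{-1},\qquad S=Y^TRY.
\]

\begin{lemma}\label{lem:post}
If $S\succ0$, then the posterior is proper under either prior, and
\begin{equation}\label{eq:cond}
 \Sigma\mid D,Y\sim IW(n+a,S+D),\qquad
 \pi(D\mid\Sigma,Y)\propto|D|^{a/2}e^{-\tr(\Sigma^{-1}D)/2}\,\pi(D).
\end{equation}
\end{lemma}

\begin{proof}
Integrating out $B$ gives $Y\mid\Sigma,D\sim\mathcal{MN}(0,R^{-1},\Sigma)$. The
posterior density of $(\Sigma,D)$ is therefore proportional to
\[
 |\Sigma|^{-(n+a+q+1)/2}\,e^{-\tr(\Sigma^{-1}(S+D))/2}\,|D|^{a/2}\pi(D),
\]
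from which \eqref{eq:cond} can be read off. The integral over $\Sigma$ is a constant
times $|S+D|^{-(n+a)/2}|D|^{a/2}\pi(D)$. This function is at most $|S|^{-n/2}\pi(D)$,
which is integrable for a DSIW prior. For the matrix-$F$ prior, it is at most a
multiple of the $W(a+\nu_q^*,\Psi)$ density.
\end{proof}

Data with singular $S$ will fall in an exceptional event. It does not matter how the
posterior is defined there.

\section{Posterior contraction rates for $\Sigma$}\label{sec:main}

The assumptions below are those of \cite{SKG}, with the same numbering. None of
their constants depends on $n$.

\begin{assumption}\label{as1}
$q_n=o(n)$.
\end{assumption}

\begin{assumption}\label{as2}
For some $k_\sigma\in(0,1]$ and $\sigma_0>0$, the eigenvalues of $\Sigma_0$ lie in
$[k_\sigma,1/k_\sigma]$ and $\norm{\Sigma_0^{-1/2}\epsilon_1}_{\psi_2}\le\sigma_0$.
\end{assumption}

\noindent
Thus the Gaussian working model may be misspecified, and the coordinates of an error
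vector may be dependent.

\begin{assumption}\label{as3}
For some $k\ge0$, every $\pi_i$ is non-increasing on $(k,\infty)$.
\end{assumption}

\noindent
The mixing densities need not have any moments, and they are arbitrary on $(0,k]$.

\begin{assumption}\label{as4}
$p_n=O(\sqrt{nq_n})$.
\end{assumption}

\begin{assumption}\label{as5}
For some $k_x\in(0,1]$, we have $\liminf_n\lambda_{\min}(X^TX/n)\ge k_x$ and
$\limsup_n\lambda_{\max}(X^TX/n)\le1/k_x$.
\end{assumption}

\begin{assumption}\label{as6}
For some $\lambda_0>0$, we have
$\lambda^{-1}+k_x/n\ge\lambda_0\max(\norm{B_0},\norm{B_0}^2)/\sqrt{nq_n}$.
\end{assumption}

\noindent
Assumptions \ref{as4}--\ref{as6} keep the bias of $S/n$ within the target rate. Any
positive value of $\lambda_0$ will do. The last assumption takes the place of
Assumption~\ref{as3} for the matrix-$F$ prior.

\begin{assumption}\label{as7}
$\nu_q^*=O(q_n)$.
\end{assumption}

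\begin{theorem}[Posterior contraction for DSIW and matrix-$F$ priors]\label{thm}
Let the working model be given by \eqref{eq:model} and \eqref{eq:prior}, and let the
data follow \eqref{eq:truth}. Suppose that Assumptions \ref{as1}, \ref{as2} and
\ref{as4}--\ref{as6} hold, together with Assumption~\ref{as3} for a DSIW prior or
Assumption~\ref{as7} for the matrix-$F$ prior. Then there are constants $M,\eta>0$
such that, for all large $n$ and all $r\in[q_n,\eta n]$,
\begin{equation}\label{eq:main}
 \Ex_0\,\Pi_n\bigl(\norm{\Sigma-\Sigma_0}>M\sqrt{r/n}\;\big|\;Y\bigr)\le8e^{-r}.
\end{equation}
In particular, in the growing-dimension regime $q_n\to\infty$,
\begin{equation}\label{eq:limit}
 \lim_{n\to\infty}
 \Ex_0\,\Pi_n\bigl(\norm{\Sigma-\Sigma_0}>M\sqrt{q_n/n}\;\big|\;Y\bigr)=0.
\end{equation}
Whether or not $q_n\to\infty$, \eqref{eq:limit} holds with $M$ replaced by any
sequence $M_n\to\infty$.
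\end{theorem}

The limit \eqref{eq:limit} is the conclusion of Theorems 4.1 and 4.2 of \cite{SKG}.
The condition $q_n\to\infty$ is not among the numbered assumptions there, but it is
part of that paper's setting, and its proof uses $e^{-q_n/2}\to0$.
Remark~\ref{rem:bounded} shows that \eqref{eq:limit} with a fixed $M$ is false
without it.

\section{Proof of the theorem from Section \ref{sec:main}}\label{sec:proof}

We work under the hypotheses of Theorem~\ref{thm}. For a unit vector $u$, define
$\chi_u=u^T(S+D)u/u^T\Sigma u$. Then
\begin{equation}\label{eq:identity}
 n\,u^T(\Sigma-\Sigma_0)u
 =u^TDu+(n-\chi_u)\,u^T\Sigma u+u^T(S-n\Sigma_0)u.
\end{equation}
Each of the following lemmas bounds one term on the right, for a fixed $u$. Only the
first involves the form of the mixing distribution.

\subsection{Three scalar estimates}

\begin{lemma}\label{lem:scale}
If $S\succ0$ and $t\ge q$, then
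$\Pi_n\bigl(u^TDu>Ct(1+\norm\Sigma)\mid Y\bigr)\le e^{-t}$.
\end{lemma}

\begin{proof}
All expectations in this proof are conditional on $(\Sigma,Y)$. Let
$(\kappa,d)=(c_\nu k,\,a+2)$ for a DSIW prior, and $(\kappa,d)=(0,\,a+\nu_q^*)$ for
the matrix-$F$ prior. We claim that
\begin{equation}\label{eq:mgf}
 \Ex\exp\Bigl(\frac{u^TDu-\kappa}{4\norm\Sigma}\Bigr)\le2^{d/2}.
\end{equation}
Given this, Markov's inequality shows that $u^TDu>\kappa+4(d+t)\norm\Sigma$ has
conditional probability at most $2^{d/2}e^{-d-t}\le e^{-t}$. Since $\kappa$ and $d$
are at most $Cq\le Ct$, averaging over $\Sigma$ proves the lemma.

\emph{DSIW prior.} By \eqref{eq:cond}, $D_{ii}$ has conditional density proportional
to $g(x)e^{-\omega x/2}$, where $g(x)=x^{a/2}\pi_i(x/c_\nu)$ and
$\omega=(\Sigma^{-1})_{ii}$. Assumption~\ref{as3} gives
$g(\kappa+2x)\le2^{a/2}g(\kappa+x)$ for $x>0$. Hence
\[
 \int_0^\infty g(\kappa+x)e^{-\omega x/4}\,dx
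 =2\int_0^\infty g(\kappa+2x)e^{-\omega x/2}\,dx
 \le2^{d/2}\int_0^\infty g(\kappa+x)e^{-\omega x/2}\,dx.
\]
After normalization, this says that
$\Ex[e^{\omega(D_{ii}-\kappa)/4}\mathbf 1_{\{D_{ii}>\kappa\}}]
\le2^{d/2}\,\Ex\mathbf 1_{\{D_{ii}>\kappa\}}$, and therefore
$\Ex e^{\omega(D_{ii}-\kappa)_+/4}\le2^{d/2}$. As $\omega\ge1/\norm\Sigma$, we obtain
\eqref{eq:mgf} with $D_{ii}$ in place of $u^TDu$. The claim follows by convexity,
because $u^TDu=\sum_iu_i^2D_{ii}$ and $\sum_iu_i^2=1$.

\emph{Matrix-$F$ prior.} By \eqref{eq:cond}, $D$ is conditionally $W(d,V)$ with
$V=(\Sigma^{-1}+\Psi^{-1})^{-1}\preceq\Sigma$. Thus $u^TDu$ is a $\chi^2_d$ variable
multiplied by $u^TVu\le\norm\Sigma$, and \eqref{eq:mgf} follows from
$\Ex e^{\chi_d^2/4}=2^{d/2}$.
\end{proof}

The distributional statement in the next lemma is classical
\cite[Theorem 3.2.12]{Mu}. We include its proof because $\nu$ need not be an integer.

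\begin{lemma}\label{lem:chi}
If $S\succ0$, then $\chi_u\mid D,Y\sim\chi^2_{n+\nu}$. Consequently, for
$1\le t\le n$,
\[
 \Pi_n\bigl(|\chi_u-n|>C\sqrt{nt}\mid Y\bigr)\le2e^{-t}.
\]
\end{lemma}

\begin{proof}
Condition on $(D,Y)$. By Gram--Schmidt, there is a matrix $A$ with $A(S+D)A^T=I_q$
whose first row is proportional to $u^T$. By \eqref{eq:cond},
$H=(A\Sigma A^T)^{-1}\sim W(n+a,I_q)$. Partitioning off the first coordinate, we have
\[
 \chi_u=1/(H^{-1})_{11}=H_{11}-H_{12}H_{22}^{-1}H_{21}.
\]
Replacing $H_{11}$ by $\chi_u$ has unit Jacobian. Moreover, $|H|=\chi_u|H_{22}|$, and
$\tr H-\chi_u$ depends only on $(H_{12},H_{22})$. So the Wishart density factorizes,
and $\chi_u$ has density proportional to $x^{(n+a-q-1)/2}e^{-x/2}$ on $(0,\infty)$.
This is the $\chi^2_f$ law with $f=n+\nu$.

For $|\theta|\le1/4$,
$\Ex e^{\theta(\chi_u-f)}=(1-2\theta)^{-f/2}e^{-f\theta}\le e^{2f\theta^2}$. Markov's
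inequality with $\theta=\pm\frac14\sqrt{t/f}$ bounds the probability of
$|\chi_u-f|>5\sqrt{ft}$ by $2e^{-t}$. The lemma follows because $\nu$ is fixed.
\end{proof}

\begin{lemma}\label{lem:data}
For all large $n$ and $q\le t\le n$,
\[
 \Pz\bigl(|u^T(S-n\Sigma_0)u|>C(\sqrt{nt}+p)\bigr)\le5e^{-t}.
\]
\end{lemma}

\begin{proof}
With $z=E_0u$ and $\mu=XB_0u$, we have $u^TSu=\mu^TR\mu+2\mu^TRz+z^TRz$. The
coordinates of $z$ are independent and centered, with variance $u^T\Sigma_0u$ and
sub-Gaussian norm at most $\sigma_0/\sqrt{k_\sigma}$. Also, $0\prec R\preceq I_n$,
and $R$ is the identity on the kernel of $X^T$, so $n-p\le\tr R\le n$.

The nonzero eigenvalues of $X^TRX$ are $(\lambda^{-1}+s^{-1})^{-1}$, where $s$ runs
over the nonzero eigenvalues of $X^TX$. For large $n$, Assumption~\ref{as5} gives
$s\le2n/k_x$. Hence, by Assumption~\ref{as6},
\[
 \norm{R\mu}^2\le\mu^TR\mu\le\frac{2\norm{B_0}^2}{\lambda^{-1}+k_x/n}
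 \le\frac{2\sqrt{nq}}{\lambda_0}\le C\sqrt{nt}.
\]
In particular $\norm{R\mu}\le C\sqrt n$, so \eqref{eq:Hoeff} gives
$|\mu^TRz|\le C\sqrt{nt}$ outside an event of probability $3e^{-t}$. Since
$\norm R_F\le\sqrt n$ and $t\le n$, \eqref{eq:HW} gives
$|z^TRz-(\tr R)\,u^T\Sigma_0u|\le C\sqrt{nt}$ outside an event of probability
$2e^{-t}$. Replacing $\tr R$ by $n$ costs at most $p/k_\sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Let $q\le r\le\eta n$, and take $t=4r$ in the three lemmas, so that
$9^qe^{-t}\le e^{-r}$. We will choose $\eta\le1/4$ small; the other constants below
do not depend on it. By Lemma~\ref{lem:data}, Assumption~\ref{as4} and a union bound,
the event
\[
 G=\Bigl\{\max_{u\in\mathcal N}|u^T(S-n\Sigma_0)u|\le C\sqrt{nr}\Bigr\}
\]
satisfies $\Pz(G^c)\le5e^{-r}$. On $G$, \eqref{eq:net} gives
$\norm{S/n-\Sigma_0}\le2C\sqrt\eta<k_\sigma$ if $\eta$ is small, and so $S\succ0$.

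Fix $Y\in G$. By Lemmas \ref{lem:scale} and \ref{lem:chi}, with posterior probability
at least $1-3e^{-r}$,
\[
 0\le u^TDu\le Cr(1+\norm\Sigma)\quad\text{and}\quad|\chi_u-n|\le C\sqrt{nr}
 \qquad\text{for all }u\in\mathcal N.
\]
Insert these bounds in \eqref{eq:identity} and apply \eqref{eq:net}. Since
$r\le\sqrt{nr}$ and $\norm\Sigma\le1/k_\sigma+\norm{\Sigma-\Sigma_0}$, we get
\[
 \norm{\Sigma-\Sigma_0}\le C\sqrt{r/n}\,\bigl(1+\norm\Sigma\bigr)
 \le C_1\sqrt{r/n}\,\bigl(1+\norm{\Sigma-\Sigma_0}\bigr)
\]
for a constant $C_1$. If $C_1\sqrt\eta\le1/2$, this implies
$\norm{\Sigma-\Sigma_0}\le2C_1\sqrt{r/n}$. With $M=2C_1$, the left side of
\eqref{eq:main} is therefore at most $\Pz(G^c)+3e^{-r}\le8e^{-r}$.

By Assumption~\ref{as1}, $q_n\le\eta n$ for large $n$. Taking $r=q_n$ gives
\eqref{eq:limit}, and taking $r=\min(M_n^2q_n/M^2,\,\eta n)$ gives the last
assertion. \qed

\section{Discussion}\label{sec:disc}

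We have derived the covariance contraction theorems of \cite{SKG} from the identity
\eqref{eq:identity} and three scalar tail bounds. Once the posterior is proper, the
mixing distribution enters only through \eqref{eq:mgf}. The argument therefore
applies to any other proper prior on $D$ that satisfies this inequality with
$\kappa,d=O(q_n)$. We close with two remarks on the growth conditions.

\begin{remark}[Consistency when $p_n=o(n)$]
Assumption~\ref{as4} was used only in the form $p_n\le C\sqrt{nr}$. If it is weakened
to $p_n=o(n)$, the proof still applies with $r=\max(q_n,\,p_n^2/n,\,\sqrt n)$. This
sequence diverges and is $o(n)$, so the posterior of $\Sigma$ is consistent. This
recovers the remark following Theorem 4.1 of \cite{SKG}. Consistency is the only
property of the posterior of $\Sigma$ used in that paper's results on $B$, which we
do not revisit.
\end{remark}

\begin{remark}[A fixed $M$ requires $q_n\to\infty$]\label{rem:bounded}
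Suppose that $q_n$ is bounded along a subsequence, and fix any $M$ and a unit vector
$u$. Condition on $(D,Y)$ with $S\succ0$. Since $u^T\Sigma_0u\ge k_\sigma$, the event
$\norm{\Sigma-\Sigma_0}\le M\sqrt{q_n/n}$ confines $\log(u^T\Sigma u)$, and hence
$\log\chi_u$, to an interval of length $O(n^{-1/2})$. By Lemma~\ref{lem:chi} and the
central limit theorem, the distribution function of $\sqrt{n/2}\,\log(\chi_u/n)$
converges uniformly to the standard normal one. The conditional probability of the
event thus stays bounded away from $1$ along the subsequence, uniformly in $(D,Y)$.
The proof above, with $r=\eta n$, shows that $\Pz(S\succ0)\to1$. Hence
\eqref{eq:limit} fails, and Theorem~\ref{thm} gives the fixed-$M$ conclusion in every
case in which it is true under these assumptions.
\end{remark}

\end{document}
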